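\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathrm{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}

\begin{document}

\title[Scaling Limits of Optimal Execution]{Scaling Limits of an Optimal Execution Problem with Uncertain Market Impact}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2010]{Primary 91G80; Secondary 93E20, 60G51.}
\keywords{Optimal execution, market impact, scaling limit, impulse control, subordinator}

\begin{abstract}
We determine the scaling limits of the discrete-time execution problem of Ishitani and Kato, in which market impact is a deterministic function of the order size multiplied by i.i.d.\ noise. About the impact we assume only that these functions are non-decreasing and have a continuous limit after rescaling, and that the average of the noise converges in law. For positive horizons, every subsequential limit of the value functions is then the value of their L\'evy-driven control problem enlarged by a family of random instantaneous sales. This yields a necessary and sufficient condition for convergence to the L\'evy-driven problem itself. Under two further regularity assumptions, the condition is an explicit stochastic ordering. The convergence theorem of Ishitani and Kato follows with two of its five hypotheses removed.
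\end{abstract}

\maketitle

\section{Introduction}

A trader who liquidates a large position depresses the price at which the rest of it can be sold. This effect is called market impact (MI), and the problem of scheduling sales in its presence goes back to \cite{AC,BL}. Orders are placed at discrete times, whereas the tractable models are usually written in continuous time. It is therefore important to know which continuous-time problem a given discrete-time model approaches.

Kato \cite{Kato} answered this question for a deterministic convex MI function. Ishitani and Kato \cite{IK} multiplied that function by i.i.d.\ noise and proved that the value functions converge to the value of a control problem driven by a subordinator. The limit problem is analysed in \cite{IK2}. The theorem of \cite{IK} has five hypotheses: $C^1$ convergence of the MI functions to a convex function, convergence in law of the averaged noise, a positive lower bound on the noise, a close coupling of the noise with the increments of the subordinator, and finiteness of two moments of the L\'evy measure. Extensions to S-shaped MI functions, which in the random case need a positive drift, are reported in \cite[Remark 2.5]{IK} and \cite[Section 2]{KatoS}. All these results give sufficient conditions for convergence to the expected limit.

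In this paper we describe all the limits and decide when the expected one occurs. Of the five hypotheses we keep only the convergence of the averaged noise and pointwise convergence of the rescaled MI functions to a continuous function. Our results are as follows.
\begin{itemize}
\item For positive horizons, every subsequential limit is the value of the problem of \cite{IK} with additional instantaneous sales, which we call bursts. A burst is a limit of $o(n)$ equal consecutive orders on the grid of mesh $1/n$ (Theorem \ref{th_limit}).
\item The conclusion of \cite{IK} holds if and only if no burst is better than infinitely fast selling in continuous time (Theorem \ref{th_iff}).
\item If the MI functions converge in a uniform sense and the impact of infinitely fast selling has a limit law, this criterion is a stochastic ordering of real random variables (Theorem \ref{th_explicit}). For asymptotically linear MI it says that the noise converges in probability to the drift of the subordinator. The lower bound and the moment condition of \cite{IK} turn out to be superfluous (Corollary \ref{cor}).
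\end{itemize}
Bursts can change the limit even for a risk-neutral trader facing linear MI and two-valued noise. Kreps and Schachermayer \cite{KS} found a failure of convergence of optimal expected utilities, with a different cause, in frictionless markets.

Section \ref{sec_model} contains the model, the results and some examples. The proofs occupy Section \ref{sec_proof}, and Section \ref{sec_concl} concludes.

\section{The Model and Main Results}\label{sec_model}

We use the model of \cite{IK}. The time horizon is $1$, and a state
\[
z=(w,\varphi,s)\in D=\mathbb R\times[0,\Phi_0]\times[0,\infty)
\]
records the cash, the number of shares held and the security price. Let $\cC$ be the set of non-negative continuous functions on $D$ that have polynomial growth and are non-decreasing in each variable. Without trading, the log price satisfies $dX_r=\sigma(X_r)dB_r+b(X_r)dr$. Here $B$ is a Brownian motion, and $b,\sigma$ are bounded by $K$ and Lipschitz continuous with constant $K$. A zero price stays at zero.

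In the $n$th discrete-time model, selling $\psi$ shares at time $l/n$ moves the state to
\[
\bigl(w+\psi se^{-c^n_lg_n(\psi)},\ \varphi-\psi,\ se^{-c^n_lg_n(\psi)}\bigr).
\]
The function $g_n:[0,\Phi_0]\to[0,\infty)$ is non-decreasing with $g_n(0)=0$. The variables $c^n_0,c^n_1,\ldots$ are non-negative, i.i.d.\ and independent of $B$. The order $\psi_l\ge0$ must be measurable with respect to $\sigma(B_r,\,r\le l/n;\ c^n_0,\ldots,c^n_{l-1})$, and the orders may not add up to more than $\varphi$. For $u\in\cC$, let $V^n_k(z;u)$ be the supremum of the expected value of $u$ at time $k/n$ over such orders $\psi_0,\ldots,\psi_{k-1}$.

Write $\bar c^n_k=(c^n_0+\cdots+c^n_{k-1})/k$. The following two conditions are in force throughout the paper.
\begin{itemize}
\item[{[A0]}] There is a continuous function $g:[0,\infty)\to[0,\infty)$ such that $ng_n(\zeta/n)\to g(\zeta)$ for each $\zeta\ge0$.
\item[{[B2]}] The law $\mu_n$ of $\bar c^n_n$ converges weakly to a probability measure $\mu$.
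\end{itemize}
The function $g$ is non-decreasing, and by monotonicity the convergence in [A0] is locally uniform. The measure $\mu$ is infinitely divisible, so it is the law of $L_1$ for a subordinator $L$, which we take independent of $B$. We have $\E[e^{-\lambda L_t}]=e^{-t\Psi(\lambda)}$ with
\[
\Psi(\lambda)=\gamma\lambda+\int_{(0,\infty)}(1-e^{-\lambda y})\nu(dy),\qquad
\gamma=\lim_{\lambda\to\infty}\frac{\Psi(\lambda)}{\lambda}=\min\operatorname{supp}\mu ;
\]
see \cite{Sato}. The next two conditions are assumed only where stated.
\begin{itemize}
\item[{[A1]}] There are $\varepsilon_n\to0$ with $|g_n(\psi)-g(n\psi)/n|\le\varepsilon_n\psi$ for all $\psi\in[0,\Phi_0]$.
\item[{[B3]}] $\mu_n=\mu*p_n$ with $p_n$ infinitely divisible. Moreover, either $\int x^2p_n(dx)=O(n^{-3})$, or $\int xp_n(dx)=O(1/n)$ and $p_n$ is carried by $[-K_n,\infty)$ or by $(-\infty,K_n]$, where $0<K_n=O(1/n)$.
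\end{itemize}

\begin{remark}
The labels [B2] and [B3] are those of \cite{IK}, where three more conditions are imposed. Condition [A] requires $\sup_\psi|g_n'(\psi)-h(n\psi)|\to0$ for a continuous non-decreasing $h\ge0$. It implies [A0] and [A1] with the convex function $g(\zeta)=\int_0^\zeta h$, and $g(\zeta)/\zeta\to h(\infty)$ as $\zeta\to\infty$. Condition [B1] requires $\gamma_n=\operatorname{ess\,inf}c^n_0>0$ and $h(x/\gamma_n)/n\to0$ for all $x\ge0$. Condition [C] requires $\int(y+y^2)\nu(dy)<\infty$.
\end{remark}

Let $(\mathcal F_r)$ be the filtration generated by $B$, $L$ and the null sets. Let $\mathcal A_t(\varphi)$ be the set of bounded, non-negative, adapted c\`agl\`ad processes $\zeta$ with $\int_0^t\zeta_rdr\le\varphi$. The continuous-time value function is
\[
V_t(z;u)=\sup_{\zeta\in\mathcal A_t(\varphi)}\E[u(W_t,\varphi_t,S_t)],
\]
where the state starts at $z$, $S=e^X$, and
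\begin{equation}\label{dyn}
dW_r=\zeta_rS_rdr,\quad d\varphi_r=-\zeta_rdr,\quad
dX_r=\sigma(X_r)dB_r+b(X_r)dr-g(\zeta_r)dL_r .
\end{equation}
No moment of $\nu$ is needed to solve these equations; see \eqref{U}. Theorem 2.3 of \cite{IK} states that [A], [B1]--[B3] and [C] imply
\begin{equation}\label{conv}
\lim_{n\to\infty}V^n_{[nt]}(z;u)=V_t(z;u)\quad\text{for all }t\in[0,1],\ z\in D,\ u\in\cC .
\end{equation}

We now enlarge the continuous-time problem. A \emph{burst} is a pair $\beta=(v,\pi)$, where $v\in[0,\Phi_0]$ is its capacity and $\pi$ is the law of a random vector $(A,R)$ in $[0,1]^2$. Selling $\psi\in(0,v\wedge\varphi]$ shares through $\beta$ takes no time and has the transition operator
\[
T^\beta_\psi u(z)=\E[u(w+\psi sA,\ \varphi-\psi,\ sR)].
\]
With the weak topology on laws, the bursts form a compact metrizable space $\mathbb B$.

Let $\cB\subset\mathbb B$. A $\cB$-strategy on $[0,t]$ has a finite deterministic timetable, consisting of dates $0\le t_1\le\cdots\le t_m\le t$ and bursts $(v_j,\pi_j)\in\cB$. The outcomes $(A_j,R_j)\sim\pi_j$ are independent of each other and of $(B,L)$. The trader sells $\psi_j\in[0,v_j]$ shares through the $j$th burst, where $\psi_j$ is measurable with respect to $\mathcal F_{t_j}\vee\sigma(A_i,R_i;\,i<j)$. Nothing happens if $\psi_j=0$. Between the dates the state follows \eqref{dyn}, with a bounded non-negative c\`agl\`ad speed $\zeta$ adapted to $\mathcal F_r\vee\sigma(A_j,R_j;\,t_j\le r)$. We require $\int_0^t\zeta_rdr+\sum_j\psi_j\le\varphi$. Let $V^{\cB}_t(z;u)$ be the supremum of the expected terminal value of $u$ over all $\cB$-strategies. Thus $V^{\cB}\ge V^{\emptyset}=V$.

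The relevant bursts come from selling $v$ shares in $k$ equal orders. Let $\beta^n(v,k)$ be the burst with capacity $v$ and outcome
\begin{equation}\label{twap}
(A,R)=\Bigl(\frac1k\sum_{j=1}^kR^n_j,\ R^n_k\Bigr),\qquad
R^n_j=\exp\Bigl(-g_n(v/k)\sum_{l<j}c^n_l\Bigr).
\end{equation}
Consider all sequences $\beta^n(v_n,k_n)$ with $v_n\in[0,\Phi_0]$, $k_n\in\mathbb N$ and $k_n/n\to0$. Let $\cB^-$ be the set of their limits, and $\cB^+$ the set of their subsequential limits. These sets depend only on $(g_n)$ and on the laws of the $c^n_0$.

\begin{theorem}\label{th_limit}
Assume {\rm[A0]} and {\rm[B2]}. For all $t\in(0,1]$, $z\in D$ and $u\in\cC$,
\[
V^{\cB^-}_t(z;u)\le\liminf_{n\to\infty}V^n_{[nt]}(z;u)\le\limsup_{n\to\infty}V^n_{[nt]}(z;u)\le V^{\cB^+}_t(z;u).
\]
Every subsequence has a further subsequence for which the corresponding sets $\cB^-$ and $\cB^+$ are equal to one set $\cB$. Along it, $V^n_{[nt]}(z;u)\to V^{\cB}_t(z;u)$ locally uniformly in $(t,z)\in(0,1]\times D$, for every $u\in\cC$.
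\end{theorem}

Put $Ju(z)=\lim_{t\downarrow0}V_t(z;u)$, the value of infinitely fast selling. We show in Section \ref{sec_pre} that this limit exists and does not depend on $b$ or $\sigma$.

\begin{theorem}\label{th_iff}
Assume {\rm[A0]} and {\rm[B2]}. Then \eqref{conv} holds if and only if
\begin{equation}\label{crit}
T^\beta_\psi u(z)\le Ju(z)\quad\text{for all }\beta=(v,\pi)\in\cB^+,\ u\in\cC,\ z\in D,\ 0<\psi\le v\wedge\varphi .
\end{equation}
In that case the convergence is locally uniform on $(0,1]\times D$. In particular, the validity of \eqref{conv} does not depend on $b$ or $\sigma$.
\end{theorem}

To make \eqref{crit} explicit, note that selling one share at speed $\zeta$ lowers the log price by $g(\zeta)L_{1/\zeta}$. The next condition says that this variable has a limit law on $[0,\infty]$.
\begin{itemize}
\item[{[R]}] $\Theta(\lambda)=\lim_{\zeta\to\infty}\Psi(\lambda g(\zeta))/\zeta$ exists in $[0,\infty]$ for each $\lambda>0$.
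\end{itemize}
By Lemma \ref{lem_fast}, $\Theta(\lambda)=\kappa\lambda^\alpha$ with $\kappa\in[0,\infty]$ and $\alpha\in[0,1]$. Let $\Lambda$ be the $[0,\infty]$-valued subordinator with $\E[e^{-\lambda\Lambda_v}]=e^{-v\Theta(\lambda)}$ for $v>0$. If $\kappa=\infty$, then $\Lambda_v=\infty$ for $v>0$. If $\kappa<\infty$, then $\Lambda$ is linear for $\alpha=1$ and stable for $0<\alpha<1$, while for $\alpha=0$ it jumps from $0$ to $\infty$ at rate $\kappa$.

\begin{theorem}\label{th_explicit}
Assume {\rm[A0], [A1], [B2]} and {\rm[R]}. Then \eqref{conv} is equivalent to the following condition.
\begin{itemize}
\item[{\rm[D]}] For all $v\in(0,\Phi_0]$, $x\in[0,\infty)$ and positive integers $k_n=o(n)$,
\[
\limsup_{n\to\infty}P\Bigl(g_n(v/k_n)\sum_{l<k_n}c^n_l\le x\Bigr)\le P(\Lambda_v\le x).
\]
\end{itemize}
\end{theorem}

The limit $h_\infty$ below exists whenever $g$ is convex, concave or S-shaped.

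\begin{corollary}\label{cor}
Assume {\rm[A0], [A1]} and {\rm[B2]}, and suppose that $h_\infty=\lim_{\zeta\to\infty}g(\zeta)/\zeta$ exists in $[0,\infty]$.
\begin{itemize}
\item[(i)] If $h_\infty=0$, or if $\gamma=0$ and $\nu$ is finite, then \eqref{conv} holds.
\item[(ii)] Let $0<h_\infty<\infty$. Then \eqref{conv} holds if and only if $c^n_0\to\gamma$ in probability. If $c^n_0$ converges in law to a random variable $c$, then $V^n_{[nt]}\to V^{\cB_c}_t$ for $t\in(0,1]$, where $\cB_c$ consists of the block sales with capacity $v\in(0,\Phi_0]$ and outcome $A=R=e^{-h_\infty vc}$.
\item[(iii)] Let $h_\infty=\infty$ and $\gamma>0$. Then \eqref{conv} holds if and only if
\[
\bigl(\E[e^{-c^n_0g_n(v/k_n)}]\bigr)^{k_n}\longrightarrow0\quad\text{for all }v\in(0,\Phi_0]\text{ and }k_n=o(n).
\]
This is the case if $\lim_{\eta\downarrow0}\limsup_nP(c^n_0\le\eta)=0$.
\item[(iv)] Condition {\rm[B3]} implies \eqref{conv}. Hence Theorem 2.3 of \cite{IK} remains true without {\rm[B1]} and {\rm[C]}.
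\end{itemize}
\end{corollary}

\begin{remark}\label{rem_ex}
Here are three examples.
\begin{itemize}
\item[(i)] Let $c^n_0$ have the law of a fixed positive, non-constant variable $c$ with finite mean $\gamma$. Then $L_t=\gamma t$ and [B3] fails, so \cite{IK} does not apply. In the setting of Corollary \ref{cor} with $h_\infty>0$, \eqref{conv} holds exactly when $h_\infty=\infty$. For instance, take $g_n(\psi)=\psi$, $b=\sigma=0$, $u=w\vee0$ and $z=(0,10,1)$, and let $c$ be $0.1$ or $1.9$ with equal probabilities. Conditions [A], [B1], [B2] and [C] hold. Yet $V_1=1-e^{-10}$, while a single order gives $V^n_n\ge5/e>1.8$.
\item[(ii)] It is not enough to test single orders. Let $g_n(\psi)=n\psi^2$ and $c^n_0=n^{-1/2}+n^{3/4}1_{E_n}$ with $P(E_n)=n^{-3/4}$. Again [A], [B1], [B2] and [C] hold, with $L_t=t$. The impact of one order of fixed size tends to infinity, but the total impact of $[n^{2/3}]$ equal slices tends to zero in probability. With $b=\sigma=0$, $u=w\vee0$ and $z=(0,1,1)$ we get $V^n_n\to1$, whereas the Schwarz inequality gives $V_1\le1/\sqrt2$.
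\item[(iii)] Let $p>1$, $g_n(\psi)=n^{p-1}\psi^p$ and $c^n_l=n^{1-p}\xi_l$, where the $\xi_l\ge0$ are i.i.d.\ and $n^{-p}\sum_{l<n}\xi_l$ converges in law to the stable variable $L_1$ with $\Psi(\lambda)=\lambda^{1/p}$. Then $\Lambda$ has the law of $L$. By [D], \eqref{conv} holds if and only if $P(\xi_0\le x)\le P(L_1\le x)$ for all $x$.
\end{itemize}
\end{remark}

\begin{remark}
The operator $J$ is studied under [A] and [C] in \cite[Theorem 2.1]{IK2}, which we do not use. The identity $Ju=u$ stated there for $h(\infty)=\infty$ needs an extra hypothesis, such as $\gamma>0$. Indeed, if $\gamma=0$ and $\nu$ is finite, a fast sale meets no jump of $L$ with probability close to one.
\end{remark}

\begin{remark}
The proof in \cite{IK} couples $c^n_l$ with an increment of $L$. We compare the models through smooth supersolutions instead. These are built by Krylov's method of shaking the coefficients \cite{Kr1,Kr2}, applied both to the limit problem and to its approximations as in \cite{BJ}. The description of a value function as an envelope of smooth one-sided solutions goes back at least to \cite{FV}. The new difficulty is that the speed is unbounded and the scheme need not be consistent at large speeds. It is dealt with in Proposition \ref{prop_up}.
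\end{remark}

\section{Proofs}\label{sec_proof}

All the arguments remain valid when $n$ runs through an infinite subset of $\mathbb N$.

\subsection{Preliminaries}\label{sec_pre}

Fix $\delta\in[0,1/2]$ and put $\theta=1-\delta$. In the \emph{perturbed} version of either model, the trader also chooses a progressive shift $a_r\in[0,\delta]$, and the coefficients $\sigma(x)$, $b(x)$ are replaced by $\theta^{-1/2}\sigma(x-a_r)$, $\theta^{-1}b(x-a_r)$. For $\delta=0$ this is the original model. In Lemmas \ref{lem_est} and \ref{lem_dpp}, $\mathsf V_t$ stands for either $V^n_{[nt]}(\cdot\,;u)$ or $V^{\cB}_t(\cdot\,;u)$, and $\widetilde{\mathsf V}_t$ for its perturbed version. We regard strategies as functionals of the driving noises, so the same strategy can be used for all $(w,s)$.

A strategy determines its cumulative impact $I_r\in[0,\infty]$. This is the sum of the terms $c^n_lg_n(\psi_l)$ up to time $r$ in discrete time. In continuous time it is $\int_0^rg(\zeta)dL$ plus the terms $-\log R_j$ of the bursts used. The price is $S=e^{-I}U$, where $U_0=s$ and
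\begin{equation}\label{U}
dU_r=U_r\bigl\{\theta^{-1/2}\sigma(\log U_r-I_r-a_r)dB_r+\theta^{-1}\bar b(\log U_r-I_r-a_r)dr\bigr\}.
\end{equation}
Here $\bar b=b+\sigma^2/2$, and both coefficients are set to zero at $-\infty$. The maps $y\mapsto y\sigma(\log y-q)$ and $y\mapsto y\bar b(\log y-q)$ are Lipschitz on $[0,\infty)$, uniformly in $q\in[0,\infty]$. Hence \eqref{U} has a unique solution, and the Burkholder and Gronwall inequalities give
\begin{equation}\label{mom}
\E\Bigl[\sup_{r\le t}U_r^p\Bigr]\le C_ps^p\quad(p\ge1),\qquad
\E\Bigl[\sup_{r\le t}|U_r-s|\Bigr]\le Cs\sqrt t .
\end{equation}
The terminal cash is $w+\int U\,dH$, where $H$ is a random measure of mass at most $\varphi$. Neither $I$ nor $H$ depends on $w$, $s$, $\delta$ or the shift.

Let $\cC_0$ be the set of Lipschitz functions $u\in\cC$ such that, for some $M$,
\[
u(w,\varphi,s)=u\bigl((-M)\vee(w\wedge M),\varphi,s\wedge M\bigr).
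\]
Such functions are bounded, and they are also Lipschitz in $\log s$.

\begin{lemma}\label{lem_est}
Let $u\in\cC_0$. Then $0\le\widetilde{\mathsf V}_t\le\sup u$, and $\widetilde{\mathsf V}_t$ is non-decreasing in each state variable. With $C$ depending only on $u$, $K$ and $\Phi_0$,
\begin{align}
|\widetilde{\mathsf V}_t(z)-\widetilde{\mathsf V}_t(z')|&\le C\{|w-w'|+(1+s)|\varphi-\varphi'|+|s-s'|\},\label{lip}\\
|\widetilde{\mathsf V}_t(z)-\mathsf V_t(z)|&\le Cs\delta,\label{pert}\\
\widetilde{\mathsf V}_t(z)&\le\widetilde{\mathsf V}_{t'}(z)+C\sqrt{t'-t+1/n}\qquad(t\le t').\label{wait}
\end{align}
The term $1/n$ is absent in continuous time.
\end{lemma}

\begin{proof}
Fix a strategy. By the standard stability estimate for \eqref{U}, the expected supremum of the change in $U$ is at most $C|s-s'|$ when $s$ is replaced by $s'$, and at most $Cs\delta$ when the perturbation is removed. This proves \eqref{pert}. It also shows that the reward of each strategy is Lipschitz in $(w,s)$ with a common constant. Not trading after time $t$ gives \eqref{wait}, because $u$ is Lipschitz in $\log s$. Monotonicity in $w$ and $\varphi$ is clear.

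Next, let $S$ and $S'$ be prices with the same shift, with initial values $0<s\le s'$ and with impacts satisfying $dI'\le dI$. As long as $I$ is finite, $\Delta=\log S'-\log S$ solves
\[
d\Delta_r=\Delta_r(p_rdB_r+q_rdr)+d(I-I')_r
\]
with bounded progressive $p$ and $q$. Variation of constants gives $\Delta\ge0$. Once $I=\infty$ we have $S=0$, so $S'\ge S$ throughout. This is trivial if $s=0$. Monotonicity in $s$ follows.

Finally, let $\varphi'<\varphi$. Stop a strategy for $\varphi$ when it has sold $\varphi'$ shares, cutting the last order short if necessary. Then $dI'\le dI$. Hence the terminal price does not decrease, and each share still sold fetches at least its former price. The cash falls by at most $(\varphi-\varphi')\sup U$, and the terminal holdings by at most $\varphi-\varphi'$. This completes the proof of \eqref{lip}.
\end{proof}

In continuous time, \eqref{wait} shows that $t\mapsto\widetilde{\mathsf V}_t(z)$ is lower semicontinuous from the right, hence Borel. In discrete time it is a step function. By \eqref{lip}, $\widetilde{\mathsf V}$ is jointly Borel in both cases.

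\emph{When comparing value functions we may assume that $u\in\cC_0$.} Indeed, the terminal state satisfies $|W|+S\le|w|+(1+\Phi_0)\sup U$. By \eqref{mom}, truncating the arguments $w$ and $s$ of $u\in\cC$ at a large level $M$ changes all rewards by an arbitrarily small amount. This is uniform over models, horizons, strategies and $z$ in a compact set. On the resulting compact box, $u$ is the uniform limit as $N\to\infty$ of the non-decreasing Lipschitz functions $\inf_{z'}\{u(z')+N\sum_i(z_i-z_i')^+\}$.

For $u\in\cC_0$, \eqref{wait} shows that $Ju$ exists, and \eqref{mom} shows that it can be computed with $b=\sigma=0$. The approximation just described extends both facts to $\cC$.

We need one half of the dynamic programming principle. A \emph{move} is one of the following actions, with a deterministic volume not exceeding $\varphi$ and a constant shift: a discrete order followed by a wait of length $r=1/n$; selling at a constant speed for a time $r$; or a sale through a burst in $\cB$, for which $r=0$.

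\begin{lemma}\label{lem_dpp}
Let $u\in\cC_0$. If a move of duration $r$ in the perturbed model leads from $z$ to $Z$, and $t+r\le1$, then $\widetilde{\mathsf V}_{t+r}(z)\ge\E[\widetilde{\mathsf V}_t(Z)]$.
\end{lemma}

\begin{proof}
The holdings after the move are deterministic. Given $\eta>0$, take finitely many disjoint Borel sets of diameter at most $\eta$ in the $(w,s)$-plane, whose union contains the cash and price of $Z$ with probability at least $1-\eta$. Choose an $\eta$-optimal strategy with horizon $t$ at one point of each set. After the move, apply the strategy of the set reached to the subsequent noise, and do nothing if no set is reached. As there are finitely many strategies, the speed is bounded and the timetables merge into a finite one. Rewards are bounded and uniformly Lipschitz in $(w,s)$, so this strategy earns at least $\E[\widetilde{\mathsf V}_t(Z)]-C\eta$.
\end{proof}

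Put $\partial_x\phi(z)=\frac{d}{dq}\phi(w,\varphi,e^qs)|_{q=0}$, which vanishes at $s=0$. We call a function of $z$ or of $(t,z)$ \emph{regular} if it and all its derivatives formed with $\partial_t,\partial_w,\partial_\varphi,\partial_x$ are bounded and continuous up to the boundary. We say that $\phi_n\to\phi$ \emph{regularly} if each derivative, including that of order zero, is bounded uniformly in $n$ and converges locally uniformly. We use the same terms when the ranges of $t$ and $\varphi$ are shortened. For regular $\phi$, define the continuous functions
\begin{align*}
\cL\phi&=b(\log s)\partial_x\phi+\tfrac12\sigma(\log s)^2\partial_x^2\phi,\\
\cN^\zeta\phi&=-\gamma g(\zeta)\partial_x\phi+\int\{\phi(w,\varphi,se^{-g(\zeta)y})-\phi(z)\}\nu(dy),\\
\cM^\zeta\phi&=\zeta(s\partial_w\phi-\partial_\varphi\phi)+\cN^\zeta\phi .
\end{align*}
Let $Q_r$ be the transition operator of the unperturbed state without trading, and $T^n_\psi$ that of one discrete order of size $\psi$. Since $\cL\phi$ is Lipschitz in $\log s$, It\^o's formula gives
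\begin{equation}\label{Q}
|Q_r\phi-\phi-r\cL\phi|\le Cr^{3/2}\qquad(r\le2).
\end{equation}
By the mean value theorem and the boundedness of $\phi$,
\begin{equation}\label{T}
|T^n_\psi\phi(z)-\phi(z)|\le C\bigl\{(1+s)\psi+\E[(c^n_0g_n(\psi))\wedge1]\bigr\}.
\end{equation}
Estimate \eqref{T} holds for every bounded $\phi$ that is Lipschitz in $(w,\varphi,\log s)$.

\begin{lemma}\label{lem_cons}
Let $\phi_n\to\phi$ regularly, $z_n\to z$, $0\le\psi_n\le\varphi_n$ and $n\psi_n\to\zeta<\infty$. Then
\[
n\bigl(T^n_{\psi_n}Q_{1/(n\theta)}\phi_n-\phi_n\bigr)(z_n)\longrightarrow(\theta^{-1}\cL+\cM^\zeta)\phi(z).
\]
\end{lemma}

\begin{proof}
By [B2], $n(1-\E[e^{-\lambda c^n_0/n}])\to\Psi(\lambda)$. Hence the Laplace transforms of the finite measures $N_n(dy)=n(1-e^{-y})P(c^n_0/n\in dy)$ converge to $\Psi(\lambda+1)-\Psi(\lambda)$ for all $\lambda\ge0$. It follows that $N_n$ converges weakly on $[0,\infty)$ to the measure $N$ that has mass $\gamma$ at $0$ and equals $(1-e^{-y})\nu(dy)$ on $(0,\infty)$.

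By [A0], $G_n=ng_n(\psi_n)\to g(\zeta)$. Therefore $\E[(c^n_0g_n(\psi_n))\wedge1]=O(1/n)$. Use \eqref{Q}, apply \eqref{T} to $\cL\phi_n$, and expand $\phi_n$ in $(w,\varphi)$. The expression in the lemma becomes
\[
\theta^{-1}\cL\phi_n(z_n)+n\psi_n(s_n\partial_w\phi_n-\partial_\varphi\phi_n)(z_n)+\int q_n\,dN_n+o(1),
\]
where
\[
q_n(y)=\frac{\phi_n(w_n,\varphi_n,s_ne^{-G_ny})-\phi_n(z_n)}{1-e^{-y}},\qquad q_n(0)=-G_n\partial_x\phi_n(z_n).
\]
The functions $q_n$ are uniformly bounded. They converge locally uniformly on $[0,\infty)$ to the continuous function $q$ defined in the same way from $\phi$, $z$ and $g(\zeta)$. Thus $\int q_n\,dN_n\to\int q\,dN=\cN^\zeta\phi(z)$.
\end{proof}

Let $\cS(\cB)$ be the set of non-negative regular functions $f$ on $[0,1]\times D$ that are non-decreasing in each state variable and satisfy
\begin{align}
\partial_tf&\ge\cL f+\cM^\zeta f&&\text{for all }\zeta\ge0,\label{S1}\\
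f&\ge T^\beta_\psi f&&\text{for all }\beta=(v,\pi)\in\cB,\ 0<\psi\le v\wedge\varphi.\label{S2}
\end{align}

\begin{lemma}\label{lem_ver}
If $f\in\cS(\cB)$ and $t+t'\le1$, then $V^{\cB}_t(z;f(t',\cdot))\le f(t+t',z)$.
\end{lemma}

\begin{proof}
Let $Z$ be the state under a $\cB$-strategy. By It\^o's formula and \eqref{S1}, the bounded process $f(t+t'-r,Z_r)$ is a supermartingale between the dates of the timetable. The jump integrand is bounded by $C(y\wedge1)$, which is $\nu$-integrable. By \eqref{S2}, a burst does not increase the conditional expectation.
\end{proof}

The next lemma supplies enough supersolutions.

\begin{lemma}\label{lem_smooth}
Let $u\in\cC_0$, $(t_*,z_*)\in(0,1]\times D$ and $\eta>0$.
\begin{itemize}
\item[(i)] For every $\cB\subset\mathbb B$ there is $f\in\cS(\cB)$ with $f(0,\cdot)\ge u$ and $f(t_*,z_*)\le V^{\cB}_{t_*}(z_*;u)+\eta$.
\item[(ii)] If $(t_n,z_n)\to(t_*,z_*)$, there is $f\in\cS(\cB^-)$ with $f(0,\cdot)\ge u$ and $f(t_*,z_*)\le\liminf_nV^n_{[nt_n]}(z_n;u)+\eta$.
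\end{itemize}
\end{lemma}

\begin{proof}
\emph{Step 1: smoothing.} Let $\delta\in(0,1/2]$ and $\epsilon=\delta\min(t_*/2,\Phi_0)$. Let $\rho$ be a smooth probability density with compact support in $(0,\epsilon)^4$. For $e=(e_0,\ldots,e_3)$ put $z^e=(w+e_1,\varphi+e_2,s\exp(e_3))$. For either model define
\[
F(t,z)=\int\widetilde{\mathsf V}_{t+e_0}(z^e)\rho(e)\,de\qquad(t\le\theta,\ \varphi\le\theta\Phi_0).
\]
Each derivative of $F$ has the same form, with $\rho$ replaced up to sign by one of its derivatives. By Lemma \ref{lem_est}, $F$ is regular and non-decreasing in $z$. Each derivative is bounded and Lipschitz in $(t,w,\varphi,s)$, with constants independent of $n$.

Suppose that a move of duration $r$ with zero shift leads from $z$ to $Z$. Make the same move from $z^e$ with shift $e_3$. The price and the proceeds are multiplied by $\exp(e_3)\ge1$, so the resulting state is at least $Z^e$ in each coordinate. Lemma \ref{lem_dpp} and monotonicity give $\widetilde{\mathsf V}_{t+r+e_0}(z^e)\ge\E[\widetilde{\mathsf V}_{t+e_0}(Z^e)]$. Integrating in $e$, we obtain
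\begin{equation}\label{super}
F(t+r,z)\ge\E[F(t,Z)]\qquad(t+r\le\theta).
\end{equation}

\emph{Step 2: the inequalities for $F$.} In case (i), apply \eqref{super} to a constant speed and let $r\downarrow0$ in Dynkin's formula. Then apply it to a burst. This gives
\begin{equation}\label{SF}
\partial_tF\ge\theta^{-1}\cL F+\cM^\zeta F,\qquad F\ge T^\beta_\psi F
\end{equation}
for $\zeta\ge0$, $\beta\in\cB$ and $0<\psi\le v\wedge\varphi$. The inequalities hold first for $t<\theta$ and $\varphi>0$, and then everywhere by continuity.

In case (ii), write $F_n$ for the function of Step 1. Pass to a subsequence along which the lower limit in the statement is attained and, by the Arzel\`a--Ascoli theorem, $F_n$ converges regularly to some $F$. For $t<\theta$ and large $n$, \eqref{super} reads
\begin{equation}\label{supern}
F_n(t+1/n,\cdot)\ge T^n_{\psi'}Q_{1/(n\theta)}F_n(t,\cdot)\qquad(0\le\psi'\le\varphi).
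\end{equation}
Lemma \ref{lem_cons} with $\psi'=\zeta/n$ gives the first inequality in \eqref{SF}. Moreover, \eqref{Q} and \eqref{supern} yield $T^n_{\psi'}F_n\le F_n+C/n$, with $C$ independent of $n$, $z$ and $\psi'$. Let $\beta\in\cB^-$ be the limit of $\beta_n=\beta^n(v_n,k_n)$, and let $0<\psi<v$, $\psi\le\varphi$. Since $g_n$ and $F_n$ are non-decreasing, for large $n$ we have
\[
T^{\beta_n}_\psi F_n\le(T^n_{\psi/k_n})^{k_n}F_n\le F_n+Ck_n/n .
\]
Hence $T^\beta_\psi F\le F$, and the case $\psi=v$ follows by continuity. So \eqref{SF} holds with $\cB=\cB^-$.

\emph{Step 3: rescaling.} In both cases put
\[
f(t,w,\varphi,s)=F(\theta t,\theta w,\theta\varphi,s)+C_1\sqrt\delta\qquad\text{on }[0,1]\times D.
\]
Monotonicity gives $\cN^\zeta F\le0$. Therefore
\[
\partial_tf=\theta\partial_tF\ge\cL F+\theta\zeta(s\partial_wF-\partial_\varphi F)+\theta\cN^\zeta F\ge\cL f+\cM^\zeta f .
\]
Inequality \eqref{S2} for $f$ and $\psi$ is the second inequality in \eqref{SF} for $\theta\psi$. Thus $f$ belongs to $\cS(\cB)$ in case (i) and to $\cS(\cB^-)$ in case (ii).

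By \eqref{wait} and monotonicity, $F(0,\cdot)\ge u-C\sqrt\delta$. Also $u(\theta w,\theta\varphi,s)\ge u(z)-C\delta$, because $u\in\cC_0$. Hence $f(0,\cdot)\ge u$ for a constant $C_1$ independent of $\delta$. Finally, on the support of $\rho$,
\[
t_*-\delta\le\theta t_*+e_0\le t_*-\delta t_*/2 ,
\]
and in case (ii) the right side is less than $t_n$ for large $n$. By \eqref{lip}--\eqref{wait}, $f(t_*,z_*)$ exceeds the value in (i), or the lower limit in (ii), by at most $C\sqrt\delta$. Here $C$ depends on $z_*$ but not on $\delta$, so it suffices to take $\delta$ small.
\end{proof}

Lemmas \ref{lem_ver} and \ref{lem_smooth}(i) show that, for $t>0$,
\begin{equation}\label{compare}
\cS(\cB)\subset\cS(\cB')\quad\Longrightarrow\quad V^{\cB'}_t\le V^{\cB}_t .
\end{equation}

\subsection{Proof of Theorem \ref{th_limit}}

Let $u\in\cC$ and $(t_n,z_n)\to(t_*,z_*)$ in $(0,1]\times D$. We prove the two bounds separately.

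\begin{proposition}\label{prop_up}
$\limsup_nV^n_{[nt_n]}(z_n;u)\le V^{\cB^+}_{t_*}(z_*;u)$.
\end{proposition}

\begin{proposition}\label{prop_low}
$\liminf_nV^n_{[nt_n]}(z_n;u)\ge V^{\cB^-}_{t_*}(z_*;u)$.
\end{proposition}

\begin{proof}[Proof of Proposition \ref{prop_up}]
We may take $u\in\cC_0$. By Lemma \ref{lem_smooth}(i), it is enough to prove that
\begin{equation}\label{goal}
\limsup_nV^n_{[nt_n]}(z_n;f(0,\cdot))\le f(t_*,z_*)\qquad\text{for }f\in\cS(\cB^+).
\end{equation}
Fix $\eta>0$ and $M>s_*+1$. Put $K'=K+K^2/2$ and
\[
G(t,z)=f(t,z)+\eta e^{K't}s,\qquad D_M=\{z\in D:\ |w|\le|w_*|+1+M\Phi_0,\ s\le M\}.
\]
We claim that, for all large $n$,
\begin{equation}\label{onestep}
T^n_\psi Q_{1/n}G(t,z)\le G(t+1/n,z)+\eta(1/n+\psi)
\end{equation}
whenever $t\le1-1/n$, $z\in D_M$ and $0\le\psi\le\varphi$.

Suppose that \eqref{onestep} fails at points $(t'_n,z'_n,\psi_n)$ along a subsequence. We may assume that these points converge to $(t,z,v)$ and that $n\psi_n\to\zeta\in[0,\infty]$. Write $f_n=f(t'_n,\cdot)$ and $Y_n=c^n_0g_n(\psi_n)$. Since $Q_rs\le e^{K'r}s$ and $1-e^{-y}\ge(y\wedge1)/2$,
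\begin{equation}\label{fail}
T^n_{\psi_n}Q_{1/n}f_n(z'_n)-f(t'_n+1/n,z'_n)>\eta\Bigl(\frac1n+\psi_n+\frac{s'_n}2\E[Y_n\wedge1]\Bigr).
\end{equation}
If $\zeta<\infty$, multiply by $n$ and apply Lemma \ref{lem_cons} with $\theta=1$. We get $(\cL+\cM^\zeta-\partial_t)f(t,z)\ge\eta$, contrary to \eqref{S1}.

So $\zeta=\infty$. Define $\Gamma_n=(T^n_{\psi_n}f_n-f_n)/\psi_n$ on $\{\varphi\ge\psi_n\}$, and $m_n=\E[Y_n\wedge1]/\psi_n$. As $1/n=o(\psi_n)$, \eqref{Q} and \eqref{fail} give the first inequality in
\begin{equation}\label{Gam}
\frac\eta2+\frac\eta2s'_nm_n\le\Gamma_n(z'_n)\le s'_n\sup\partial_wf
\end{equation}
for large $n$. The second follows from the monotonicity of $f$ in $\varphi$ and $s$. In particular $s'_n>0$ and $m_n\le2\eta^{-1}\sup\partial_wf$.

If $v>0$, a subsequence of $\beta^n(\psi_n,1)$ converges to some $\beta\in\cB^+$ with capacity $v$. Then \eqref{Gam} gives $T^\beta_vf(t,z)\ge f(t,z)+\eta v/2$, contrary to \eqref{S2}.

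If $v=0$, we repeat the profitable order until it forms a burst. The operator $T^n_{\psi_n}$ commutes with $\partial_w$ and $\partial_\varphi$, and
\[
|\partial_xT^n_{\psi_n}f_n-T^n_{\psi_n}\partial_xf_n|\le\psi_ns\sup\partial_wf .
\]
Since $(m_n)$ is bounded, \eqref{T} shows that $\Gamma_n$, $\partial_w\Gamma_n$, $\partial_\varphi\Gamma_n$ and $\partial_x\Gamma_n$ are bounded on $\{s\le M\}$, uniformly in $n$. Thus, for prices in $(0,M]$,
\begin{equation}\label{Gamlip}
|\Gamma_n(z)-\Gamma_n(\hat z)|\le C\bigl\{|w-\hat w|+|\varphi-\hat\varphi|+(|\log(s/\hat s)|\wedge1)\bigr\}.
\end{equation}
Fix $y\in(0,\Phi_0]$ and put $k_n=[y/\psi_n]$. Then $k_n/n\to0$ and $k_n\psi_n\to y$. Let $(Z_j)_{j\le k_n}$ be the Markov chain with transition operator $T^n_{\psi_n}$ started at $z''_n=(w'_n,\varphi'_n\vee y,s'_n)$. Its cash stays within $My$ of $w'_n$, its holdings stay within $y$ of $\varphi'_n$, and its price $S_j\le M$ satisfies
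\[
\E[|\log(S_j/s'_n)|\wedge1]\le j\,\E[Y_n\wedge1]\le ym_n .
\]
By \eqref{Gam} and \eqref{Gamlip}, we can fix $y$ so small that $\E[\Gamma_n(Z_j)]\ge\eta/4$ for all $j<k_n$ and all large $n$. With $\beta_n=\beta^n(k_n\psi_n,k_n)$, telescoping gives
\[
T^{\beta_n}_{k_n\psi_n}f_n(z''_n)-f_n(z''_n)=\psi_n\sum_{j<k_n}\E[\Gamma_n(Z_j)]\ge\frac{\eta k_n\psi_n}4 .
\]
A subsequential limit $\beta\in\cB^+$ of $(\beta_n)$ therefore violates \eqref{S2} with $\psi=y$ at the point $(t,w,\varphi\vee y,s)$. This proves \eqref{onestep}.

Now take any strategy with $k=[nt_n]$ steps from $z_n$. Let $Z_l$ be its state at time $l/n$, before the order. Let $\tau$ be the minimum of $k$ and the first $l$ at which the price exceeds $M$. For large $n$ we have $Z_l\in D_M$ when $l<\tau$. Summing \eqref{onestep} and using $\sum\psi_l\le\Phi_0$, we obtain
\[
\E[G((k-\tau)/n,Z_\tau)]\le G(k/n,z_n)+\eta(1+\Phi_0).
\]
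Now $G\ge f\ge0$, and $P(\tau<k)\le Cs_n/M$ by \eqref{mom}. Hence
\[
\E[f(0,Z_k)]\le G(k/n,z_n)+\eta(1+\Phi_0)+\frac{Cs_n}{M}\sup f .
\]
Take the supremum over strategies, let $n\to\infty$, and then let $\eta\downarrow0$ and $M\to\infty$. This gives \eqref{goal}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop_low}]
Take $u\in\cC_0$, and let $f$ be given by Lemma \ref{lem_smooth}(ii). By Lemma \ref{lem_ver},
\[
V^{\cB^-}_{t_*}(z_*;u)\le f(t_*,z_*)\le\liminf_nV^n_{[nt_n]}(z_n;u)+\eta ,
\]
and $\eta>0$ is arbitrary.
\end{proof}

To finish the proof of Theorem \ref{th_limit}, let $\mathcal E_n$ be the closure of
\[
\{(k/n,\beta^n(v,k)):\ 1\le k\le n,\ 0\le v\le\Phi_0\}
\]
in the compact space $[0,1]\times\mathbb B$. Any subsequence has a further subsequence along which $\mathcal E_n$ converges in the Hausdorff metric to some set $\mathcal E$. Along it, both $\cB^-$ and $\cB^+$ equal $\{\beta:(0,\beta)\in\mathcal E\}$. The two propositions then give convergence along every sequence $(t_n,z_n)\to(t_*,z_*)$, which implies locally uniform convergence. \qed

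\subsection{Proof of Theorem \ref{th_iff}}

Assume \eqref{crit} and let $f\in\cS(\emptyset)$. For $t<1$, Lemma \ref{lem_ver} gives $Jf(t,\cdot)\le f(t,\cdot)$. Since $f(t,\cdot)\in\cC$, \eqref{crit} yields \eqref{S2} for $\cB^+$, and this extends to $t=1$ by continuity. By \eqref{compare}, $V^{\cB^+}_t=V^{\cB^-}_t=V_t$ for $t>0$. Propositions \ref{prop_up} and \ref{prop_low} now give locally uniform convergence on $(0,1]\times D$. The case $t=0$ is trivial.

Conversely, assume \eqref{conv} and let $\beta\in\cB^+$. Then $\beta$ belongs to the set $\cB^-$ of some subsequence, so Theorem \ref{th_limit} gives $V^{\{\beta\}}_t\le V_t$ for $t>0$. Using $\beta$ at time $0$ and then waiting shows that $T^\beta_\psi Q_tu(z)\le V_t(z;u)$. Letting $t\downarrow0$ and using \eqref{mom}, we get \eqref{crit}. \qed

\subsection{Proof of Theorem \ref{th_explicit}}

By Theorem \ref{th_iff}, we must show that [D] is equivalent to \eqref{crit}, and we may take $b=\sigma=0$. We often use that $\Lambda_{v-}=\Lambda_v$ almost surely for each $v>0$.

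\begin{lemma}\label{lem_fast}
Assume {\rm[R]}.
\begin{itemize}
\item[(i)] We have $\Theta(\lambda)=\kappa\lambda^\alpha$ with $\kappa\in[0,\infty]$ and $\alpha\in[0,1]$. If $0<\kappa<\infty$ and $0<q<1$, then $g(q\zeta)/g(\zeta)\to q^{1/\alpha}$ as $\zeta\to\infty$, where $q^{1/0}=0$.
\item[(ii)] Let $y\in(0,\Phi_0]$, and let $\zeta^t\in\mathcal A_t(y)$ satisfy $\int_0^t\zeta^t_rdr=y$. Then $I^t=\int_0^tg(\zeta^t_r)dL_r$ converges in law on $[0,\infty]$ to $\Lambda_y$ as $t\downarrow0$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) This is the usual argument for regular variation. As $\Psi$ is concave and non-decreasing, $(\lambda\wedge1)\Psi(x)\le\Psi(\lambda x)\le(\lambda\vee1)\Psi(x)$. So $\Theta$ is identically $0$, identically $\infty$, or finite and positive. In the last case the continuous function $g$ is unbounded, and hence $\Psi(\lambda x)/\Psi(x)\to\Theta(\lambda)/\Theta(1)$ as $x\to\infty$. This limit is monotone and multiplicative, so it equals $\lambda^\alpha$, with $\alpha\in[0,1]$ by the bounds above. Moreover
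\[
\Psi(g(q\zeta))/\Psi(\lambda g(\zeta))\longrightarrow q\lambda^{-\alpha}.
\]
Thus $g(q\zeta)<\lambda g(\zeta)$ for large $\zeta$ if $\lambda^\alpha>q$, and the reverse inequality holds if $\lambda^\alpha<q$.

(ii) The exponential martingale of $L$ with the bounded predictable integrand $\lambda g(\zeta^t)$ is bounded. Therefore
\[
\E\Bigl[\exp\Bigl(-\lambda I^t+\int_0^t\Psi(\lambda g(\zeta^t_r))dr\Bigr)\Bigr]=1 .
\]
If $\kappa<\infty$, then $|\Psi(\lambda g(\zeta))-\Theta(\lambda)\zeta|\le\eta\zeta+C_\eta$ for each $\eta>0$. If $\kappa=\infty$, then $\Psi(\lambda g(\zeta))\ge M\zeta-C_M$ for each $M$. In both cases the integral in the exponent tends to $y\Theta(\lambda)$ uniformly in $\omega$. Hence $\E[e^{-\lambda I^t}]\to e^{-y\Theta(\lambda)}$ for all $\lambda>0$, so all moments of $e^{-I^t}\in[0,1]$ converge.
\end{proof}

\begin{proof}[Sufficiency of {\rm[D]}]
Let $\beta\in\cB^+$ have capacity $v>0$ and outcome $(A,R)$, and let $\beta^n(v_n,k_n)\to\beta$ along a subsequence. For $v'<v$, the monotonicity of $g_n$ and [D] give $P(-\log R<x)\le P(\Lambda_{v'}\le x)$. Letting $v'\uparrow v$ and using right continuity in $x$, we see that
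\begin{equation}\label{dom}
R\text{ is stochastically smaller than }e^{-\Lambda_v}.
\end{equation}
This holds for every member of $\cB^+$ with positive capacity. We deduce that, for every non-decreasing continuous $\phi$ on $[0,\infty)^2$,
\begin{equation}\label{dom2}
\E[\phi(A,R)]\le\E\Bigl[\phi\Bigl(\frac1v\int_0^ve^{-\Lambda_y}dy,\ e^{-\Lambda_v}\Bigr)\Bigr].
\end{equation}

We may assume that $k_n$ is constant or tends to infinity. In the first case let $m=k_n$, and in the second fix any $m\in\mathbb N$. Put $j_n=[k_n/m]$, and let $R^n_j$ be as in \eqref{twap} for $(v_n,k_n)$. The ratios $R^n_{ij_n}/R^n_{(i-1)j_n}$, $1\le i\le m$, are independent copies of the price factor of $\beta^n(j_nv_n/k_n,j_n)$. Along a further subsequence these bursts converge to a member of $\cB^+$ with capacity $v/m$. By \eqref{dom}, the limit in law of $(R^n_{ij_n})_{i\le m}$ can be coupled so as to lie below $(e^{-\Lambda_{iv/m}})_{i\le m}$. Also
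\[
\frac1m\sum_{i=1}^me^{-\Lambda_{iv/m}}\le\frac1v\int_0^ve^{-\Lambda_y}dy .
\]
This proves \eqref{dom2} in the first case. In the second case we use
\[
\frac1{k_n}\sum_{j=1}^{k_n}R^n_j\le\frac1m+\frac m{k_n}+\frac1m\sum_{i=1}^mR^n_{ij_n},\qquad R^n_{k_n}\le R^n_{mj_n},
\]
and let first $n$ and then $m$ tend to infinity.

Now sell $\psi\le v\wedge\varphi$ shares at a constant speed $\zeta\to\infty$. After $y$ shares the price factor is $e^{-g(\zeta)L_{y/\zeta}}$. By [R], its finite-dimensional distributions converge to those of $e^{-\Lambda_y}$. Riemann sums approximate the integrals of monotone $[0,1]$-valued paths uniformly, so
\[
Ju(z)\ge\E\Bigl[u\Bigl(w+s\int_0^\psi e^{-\Lambda_y}dy,\ \varphi-\psi,\ se^{-\Lambda_\psi}\Bigr)\Bigr].
\]
We have $\int_0^\psi e^{-\Lambda_y}dy\ge(\psi/v)\int_0^ve^{-\Lambda_y}dy$ and $\Lambda_\psi\le\Lambda_v$. By \eqref{dom2}, the right side is at least $T^\beta_\psi u(z)$.
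\end{proof}

\begin{proof}[Necessity of {\rm[D]}]
Assume \eqref{crit}. Let $\beta\in\cB^+$ have capacity $v>0$. Let $0\le x<x'$, $y=ve^{-x'}$ and $z=(0,v,1)$. Choose $u\in\cC$ with
\[
1_{\{w\ge ve^{-x},\ s\ge e^{-x}\}}\le u\le1_{\{w\ge y,\ s\ge e^{-x'}\}} .
\]
Since $A\ge R$ almost surely, $T^\beta_vu(z)\ge P(R\ge e^{-x})$.

On the other hand, the price never exceeds $1$. So the reward of $\zeta\in\mathcal A_t(v)$ is at most the probability that it sells at least $y$ shares with impact at most $x'$. Stop $\zeta$ once it has sold $y$ shares. If this has not happened by time $t$, sell the missing amount at constant speed during $(t,2t]$. The new strategy sells exactly $y$ shares, and on the event just described its impact is at most $x'$. Lemma \ref{lem_fast}(ii), applied to nearly optimal strategies, gives $Ju(z)\le P(\Lambda_y\le x')$. Letting $x'\downarrow x$, we get $P(R\ge e^{-x})\le P(\Lambda_{ve^{-x}}\le x)$.

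Fix $k_n=o(n)$ and put $I_n(v)=k_ng_n(v/k_n)\bar c^n_{k_n}$. The compactness of $\mathbb B$ and the last inequality yield
\begin{equation}\label{weakD}
\limsup_nP(I_n(v)\le x)\le P(\Lambda_{ve^{-x}}\le x)\qquad(0<v\le\Phi_0,\ x\ge0).
\end{equation}
For $\kappa\in\{0,\infty\}$ this is [D]. For $0<\kappa<\infty$ we remove the factor $e^{-x}$ by scaling.

By Jensen's inequality, $\E[e^{-\lambda\bar c^n_k}]\ge\E[e^{-\lambda\bar c^n_n}]$ for $k\le n$. Hence [B2] implies that
\begin{equation}\label{tight}
\text{the family }(\bar c^n_k)_{1\le k\le n<\infty}\text{ is tight.}
\end{equation}
By [A1], $I_n(v)$ differs from $g(nv/k_n)k_n\bar c^n_{k_n}/n$ by a term that tends to zero in probability. For $0<q<1$, Lemma \ref{lem_fast}(i) therefore provides numbers $r_n\to q^{1/\alpha}$ such that $I_n(qv)-r_nI_n(v)\to0$ in probability. Applying \eqref{weakD} to $qv$, we find that
\[
\limsup_nP(I_n(v)\le x)\le P(\Lambda_{qve^{-y}}\le y)\qquad\text{for every }y>q^{1/\alpha}x .
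\]
If $\alpha>0$, take $y=q^{1/\alpha}x'$ with $x'>x$. By self-similarity the right side equals $P(\Lambda_{ve^{-y}}\le x')$, and we let $q\downarrow0$ and then $x'\downarrow x$. If $\alpha=0$, the right side equals $\exp(-\kappa qve^{-y})$. As $y\downarrow0$ and $q\uparrow1$, this tends to $e^{-\kappa v}=P(\Lambda_v\le x)$.
\end{proof}

\subsection{Proof of Corollary \ref{cor}}

By [A1], if $v_n\to v>0$ and $k_n=o(n)$, then
\begin{equation}\label{slope}
k_ng_n(v_n/k_n)\longrightarrow h_\infty v .
\end{equation}
By convexity,
\begin{equation}\label{neg}
\E[(\gamma-\bar c^n_k)^+]\le\E[(\gamma-c^n_0)^+].
\end{equation}

(i) In the first case $\Psi(x)\le\Psi(1)(1+x)$ gives $\Theta=0$. In the second case $\Psi$ is bounded, so again $\Theta=0$. Thus $\Lambda=0$, and [D] is automatic.

(ii) Condition [R] holds with $\Lambda_v=\gamma h_\infty v$. By \eqref{slope} and \eqref{neg}, [D] is equivalent to $\E[(\gamma-c^n_0)^+]\to0$; for the necessity take $k_n=1$. For every $M$ and $\lambda$,
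\[
n(1-\E[e^{-\lambda c^n_0/n}])\ge\lambda\E[c^n_0\wedge M]-O(1/n).
\]
Letting $n\to\infty$, dividing by $\lambda$ and letting $\lambda\to\infty$, we get $\limsup_n\E[c^n_0\wedge M]\le\gamma$. With $M=\gamma+1$, this shows that $\E[(\gamma-c^n_0)^+]\to0$ is equivalent to $c^n_0\to\gamma$ in probability.

Now let $c^n_0$ converge in law to $c$. Then $\E[c]\le\gamma$, and $\cB_c\subset\cB^-$ by \eqref{slope}. By Theorem \ref{th_limit} and \eqref{compare}, it suffices to show that each $f\in\cS(\cB_c)$ satisfies \eqref{S2} for $\cB^+$. Fix $v>0$, and apply \eqref{S2} $m$ times with capacity $v/m$ and amount $\psi/m$. This gives \eqref{S2} for $\beta_m=\lim_n\beta^n(v_n,m)$, where $v_n\to v$, and so covers all bursts arising from bounded $k_n$. Letting $m\to\infty$, the law of large numbers gives \eqref{S2} for the burst with capacity $v$ and deterministic outcome
\[
(A_\infty,R_\infty)=\Bigl(\int_0^1e^{-h_\infty vy\E[c]}dy,\ e^{-h_\infty v\E[c]}\Bigr).
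\]
If $k_n\to\infty$, Kolmogorov's inequality shows that, for each $M$,
\[
\max_{j\le k_n}\Bigl|\frac1{k_n}\sum_{l<j}(c^n_l\wedge M)-\frac j{k_n}\E[c\wedge M]\Bigr|\longrightarrow0\quad\text{in probability.}
\]
Letting $M\to\infty$, we see that any limit of $\beta^n(v_n,k_n)$ has $A\le A_\infty$ and $R\le R_\infty$ almost surely. Since $f$ is non-decreasing, \eqref{S2} holds for it too.

(iii) Here $\Theta=\infty$. So [D] says that $k_ng_n(v/k_n)\bar c^n_{k_n}\to\infty$ in probability, which is the stated condition. If $\bar c^n_k\le\eta/2$, then at least half of the $k$ terms are at most $\eta$. Hence $P(\bar c^n_k\le\eta/2)\le2P(c^n_0\le\eta)$, and the last assertion follows from \eqref{slope}.

(iv) We use the coupling of \cite[Section 3.2]{IK}. Let $\widehat L^n$ be a L\'evy process independent of $L$ with $\widehat L^n_1\sim p_n$. A law on $[0,\infty)$ has at most one $n$th convolution root, so we may realize $c^n_l/n$ as the increment of $L+\widehat L^n$ over $[l/n,(l+1)/n]$. Condition [B3] gives $\E[|\widehat L^n_{1/n}|]=O(n^{-2})$. In its first alternative this follows from the second moment. In the other it follows from the mean and the one-sided bound $K_n/n$.

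If $\gamma>0$, then $\E[(\gamma-c^n_0)^+]\le n\E[|\widehat L^n_{1/n}|]\to0$. Condition [R] holds with $\Lambda_v=\gamma h_\infty v\in[0,\infty]$, and [D] follows from \eqref{slope} and \eqref{neg}.

If $\gamma=0$, then [R] may fail, and we check \eqref{crit} directly with $b=\sigma=0$. Since $0\in\operatorname{supp}\mu$ and $\mu*p_n$ is carried by $[0,\infty)$, so is $p_n$. Thus $nL_{j/n}\le\sum_{l<j}c^n_l$. Let $\beta^n(v_n,k_n)\to\beta\in\cB^+$ along a subsequence, and let $0<\psi<v$, $\psi\le\varphi$. Sell at speed $n\psi/k_n$ during $[0,k_n/n]$. For large $n$ and $j\le k_n$, [A1] bounds the impact up to time $j/n$ by
\[
g(nv_n/k_n)L_{j/n}\le-\log R^n_j+\varepsilon_n\Phi_0\bar c^n_{k_n}.
\]
By \eqref{tight}, the last term tends to zero in probability. So, up to a common factor tending to $1$ in probability, the proceeds are at least $\psi sk_n^{-1}\sum_jR^n_j$ and the final price is at least $sR^n_{k_n}$. Hence $Ju(z)\ge T^\beta_\psi u(z)$. The case $\psi=v$ follows by continuity. \qed

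\section{Concluding Remarks}\label{sec_concl}

Under [A0] and [B2], the limit of the discrete-time execution problem has two ingredients. The subordinator describes selling at bounded speed, and the bursts describe what can be done in $o(n)$ steps. The model of \cite{IK} is the limit exactly when the bursts add nothing to infinitely fast selling. Remark \ref{rem_ex} shows that the limit law of the averaged noise does not decide this.

The explicit form [D] of the criterion requires [A1] and [R]. Under the condition [A] of \cite{IK}, [R] can fail only if $\gamma=0$, $\nu$ is infinite and $h(\infty)=\infty$. Theorems \ref{th_limit} and \ref{th_iff} still apply in that case, but we have not reduced \eqref{crit} to a condition on real random variables there. We have also not studied rates of convergence.

\end{document}
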